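# What Differential TD(λ) Learns When It Tracks the Reward Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential TD(λ) has two fading memories: an eligibility trace that decays by λ, and a reward-rate estimate that decays by 1−β, where β is its step size. Existing theory describes the limit β→0. We determine what the on-policy algorithm learns when β is held at any value in (0,1]. With linear function approximation it always converges. We identify its tabular limit on every finite ergodic chain. On reversible chains with state rewards, the limit is an explicit transform of a *discounted* value function, and it can have the wrong sign exactly when λβ>1−λ. At β=1−λ, the expected semi-gradient update is an exact gradient on every chain, and the algorithm is stable with nonlinear function approximation. For any other β and any irreversible chain, some smooth approximator makes it diverge almost surely. Finally, no choice of summable linear traces and reward-rate filters is both unbiased and stable on all tabular problems.

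**Keywords:** reinforcement learning; average reward; eligibility traces; tracking; nonlinear function approximation

## 1 Motivation

How long should an agent remember its rewards? An agent in a continuing problem judges each outcome against an estimate of its reward rate. If its circumstances can change, it has reason to update this estimate with a constant step size, however slowly it learns its values.

Differential TD(λ) (Naik & Sutton 2022) adds eligibility traces to Wan et al.'s (2021) Differential TD(0). It differs from Tsitsiklis and Van Roy's (1999) Average-Cost TD(λ) in updating the reward-rate estimate with the TD error. With a constant step size, that estimate is an exponential average of past rewards *and past changes in value*. The weight update multiplies it by an exponential average of past features. We ask what the interaction of these two averages does to the learned values.

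The literature answers this question only near β=0. Analyses of average-reward TD methods tie the reward-rate step size to that of the weights, and describe convergence to the usual fixed point as both become small (Zhang et al. 2021, Naik 2024, Kim et al. 2025, Blaser et al. 2026). The closest result is Kwon et al.'s (2024) analysis of linear two-timescale stochastic approximation. They show that a constant fast step size biases the slow iterate, and expand the bias to first order when that step size is small relative to the inverse mixing time. For Differential TD(λ) we obtain the limit exactly, with no condition relating β to the mixing time.

The answer also bears on nonlinear function approximation. With λ<1, TD is generally not a gradient method (Barnard 1993), and it can diverge on-policy (Tsitsiklis & Van Roy 1997, Brandfonbrener & Bruna 2020). Gradient structure has been obtained by assuming a reversible chain (Ollivier 2018) or by changing the algorithm (Baird 1995, Maei et al. 2009). We show that Differential TD(λ) has it on every chain when its two memories have equal length. The cost is a bias, which we compute.

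## 2 Background

A fixed policy π in a finite MDP with finitely many reward values generates $S_0,R_1,S_1,\dots$, with state-transition matrix $P$.

**Assumption 1.** *$P$ is irreducible and aperiodic.*

Let $d$ be the stationary distribution, $D\doteq\operatorname{diag}(d)$, and $\langle f,g\rangle\doteq f^\top Dg$, with norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms. The adjoint $P^*$ is the transition matrix of the time-reversed chain, and the chain is *reversible* if $P^*=P$. A function $f$ is *centered* if $\langle \mathbf 1,f\rangle=0$.

Subtracting the reward rate $r(\pi)$ from every reward and from the initial reward-rate estimate changes no TD error. So, except in Theorem 4, we take $r(\pi)=0$.

On a stationary two-sided trajectory, define for each value vector $v$
$$U_t(v)\doteq R_{t+1}+v(S_{t+1})-v(S_t).$$
Its means on leaving and on entering a state are
$$e^+(v)\doteq\mathbb E[U_0(v)\mid S_0=\cdot\,]=r-(I-P)v,\qquad e^-(v)\doteq\mathbb E[U_{-1}(v)\mid S_0=\cdot\,]=r^-+(I-P^*)v,$$
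where $r(s)\doteq\mathbb E[R_1\mid S_0=s]$ and $r^-(s)\doteq\mathbb E[R_0\mid S_0=s]$. Both means are centered. The first is the Bellman error, and the second is its retrospective counterpart (cf. Zhang et al. 2020). The centered differential value function $v_\pi$ is the unique centered solution of $e^+(v)=0$.

Values are approximated by $\hat v_w=\hat v(\cdot,w)$. We measure their spread by
$$K(w)\doteq1+\max_{s,s'}|\hat v(s,w)-\hat v(s',w)|.$$

**Assumption 2.** *Each $\hat v(s,\cdot)$ is twice continuously differentiable, and $|\nabla\hat v(s,w)|$ and $K(w)|\nabla^2\hat v(s,w)|$ are bounded.*

This covers all linear approximators, and all bounded approximators with bounded first and second derivatives.

## 3 Differential TD(λ) with a Tracking Reward Rate

Starting from deterministic $w_0,\bar R_0$ and $z_{-1}=0$, the algorithm computes
$$u_t\doteq R_{t+1}+\hat v(S_{t+1},w_t)-\hat v(S_t,w_t),\qquad \delta_t\doteq u_t-\bar R_t,\qquad x_t\doteq\nabla\hat v(S_t,w_t),$$
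$$z_t\doteq\lambda z_{t-1}+x_t,\qquad w_{t+1}\doteq w_t+\alpha_t\delta_tz_t,\qquad \bar R_{t+1}\doteq\bar R_t+\beta\delta_t,\tag{1}$$
with $\lambda\in[0,1)$ and $\beta\in(0,1]$. For linear features and constant $\alpha$, this is Naik and Sutton's algorithm with $\eta=\beta/\alpha$. We consider both small constant $\alpha$ and decreasing $\alpha_t$.

**Assumption 3.** *The $\alpha_t$ are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

Put
$$\mu\doteq1-\beta,\qquad a\doteq\frac{1-\lambda}{1-\lambda\mu},\qquad b\doteq\frac{\beta}{1-\lambda\mu}.$$
We will show that the weights follow the expected update $F(w)\doteq\sum_sd(s)\,h(\hat v_w)(s)\,\nabla\hat v(s,w)$, where
$$
\begin{aligned}
h(v)&\doteq a(I-\lambda P)^{-1}e^+(v)-b(I-\mu P^*)^{-1}e^-(v)\\
&=\frac1{1-\lambda\mu}\,\mathbb E\Big[(1-\lambda)\sum_{k\ge0}\lambda^kU_k(v)-(1-\mu)\sum_{k\ge0}\mu^kU_{-1-k}(v)\,\Big|\,S_0=\cdot\,\Big].
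\end{aligned}\tag{2}
$$
The algorithm thus balances an average over the future against an average over the past.

Write $L_\lambda\doteq(I-\lambda P)^{-1}(I-P)$ and $H\doteq aL_\lambda+bL_\mu^*$, so that $h(v)=h(0)-Hv$. For $g=(I-\lambda P)^{-1}f$,
$$\langle f,L_\lambda f\rangle=\tfrac{1-\lambda}2\big(\|g\|^2-\|Pg\|^2\big)+\tfrac{1+\lambda}2\|g-Pg\|^2 .\tag{3}$$
Since $\|Pg\|\le\|g\|$, this is positive unless $f$ is constant. So $H$ is positive definite on centered functions, while $H\mathbf 1=H^*\mathbf 1=0$. As $h(0)$ is centered, there is a unique centered $v_\infty$ such that
$$h(v)=H(v_\infty-v)\quad\text{for all }v.\tag{4}$$

To connect (1) with (2), we use the Poisson-equation method of Benveniste et al. (1990). Let $\mathcal F_t$ be the history up to $S_t$, and $K_t\doteq K(w_t)$. Constants $C$ and $c>0$ may depend on the problem, approximator, initialization, λ, β and the decreasing step-size sequence. They do not depend on $t$, on the sample path, or on a constant step size $\alpha$.

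**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\alpha_t$ satisfy Assumption 3 or be a sufficiently small constant. Then $|w_{t+1}-w_t|\le C\alpha_tK_t$, and*
$$\delta_tz_t=F(w_t)+M_{t+1}+\nu_t-\nu_{t+1}+\zeta_t,\tag{5}$$
*where $M_{t+1}$ is a martingale difference, $\nu_t$ is $\mathcal F_t$-measurable, $|M_{t+1}|+|\nu_t|\le CK_t$, and $|\zeta_t|\le C\alpha_tK_t$.*

*Proof.* The trace is bounded and $K$ is Lipschitz. So, for some $C_1$,
$$|u_t|\le C_1K_t,\qquad |K_{t+1}-K_t|\le C_1\alpha_t(K_t+|\bar R_t|).$$
Also $\bar R_{t+1}=\mu\bar R_t+\beta u_t$. Once $4C_1^2\alpha_t\le\beta/2$ and $C_1\alpha_t\le\beta/4$, these give
$$|\bar R_{t+1}|-4C_1K_{t+1}\le(1-\beta/2)\big(|\bar R_t|-4C_1K_t\big).$$
The finitely many earlier iterates are deterministically bounded. Hence $|\bar R_t|\le CK_t$ and $|w_{t+1}-w_t|\le C\alpha_tK_t$. It follows that $K$ is within a constant factor of $K_t$ on the segment from $w_t$ to $w_{t+1}$.

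Write $\simeq$ for equality up to terms $M_{t+1}+\nu_t-\nu_{t+1}+\zeta_t$ of the stated kind. From $\bar R_{t+1}=u_t-\mu\delta_t$ and $\lambda z_{t-1}=z_t-x_t$ we get the identity
$$(1-\lambda\mu)\,\delta_tz_t=(1-\lambda)u_tz_t-\bar R_tx_t+\lambda(\bar R_{t+1}z_t-\bar R_tz_{t-1}).\tag{6}$$
The last term is $\simeq0$. For the other two, let
$$f_w\doteq(I-\lambda P)^{-1}e^+(\hat v_w),\qquad \psi_w\doteq(I-\mu P)^{-1}\nabla\hat v_w.$$
Given $\mathcal F_t$, the mean of $u_t+\lambda f_{w_t}(S_{t+1})$ is $f_{w_t}(S_t)$, and the mean of $\psi_{w_t}(S_t)-\mu\psi_{w_t}(S_{t+1})$ is $x_t$. Therefore
$$u_tz_t\simeq f_{w_t}(S_t)x_t+\lambda\big[f_{w_t}(S_t)z_{t-1}-f_{w_t}(S_{t+1})z_t\big],$$
$$\bar R_tx_t\simeq\beta u_t\psi_{w_t}(S_{t+1})+\big[\bar R_t\psi_{w_t}(S_t)-\bar R_{t+1}\psi_{w_t}(S_{t+1})\big].$$
Each bracket telescopes if $w_t$ is replaced by $w_{t+1}$ in its second term. The replacement costs $O(\alpha_tK_t)$, because $f_w$ has derivative $O(1)$ and $\psi_w$ has derivative $O(1/K(w))$. So both brackets are $\simeq0$, and (6) gives $\delta_tz_t\simeq g_{w_t}(S_t)$, where
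$$g_w(s)\doteq af_w(s)\nabla\hat v(s,w)-b\,\mathbb E[U_0(\hat v_w)\psi_w(S_1)\mid S_0=s].$$
The stationary mean of $g_w$ is $a\langle f_w,\nabla\hat v_w\rangle-b\langle e^-(\hat v_w),\psi_w\rangle=F(w)$.

By Assumption 2, $g_w$ is $O(K(w))$ and Lipschitz in $w$. So is $\tilde g_w\doteq\sum_{k\ge0}P^k(g_w-F(w))$. Since $g_w-F(w)=\tilde g_w-P\tilde g_w$,
$$g_{w_t}(S_t)-F(w_t)\simeq\tilde g_{w_t}(S_t)-\tilde g_{w_t}(S_{t+1})\simeq0.\qquad\square$$

**Lemma 2.** *In the setting of Lemma 1, let $\Psi$ be twice continuously differentiable with $K|\nabla\Psi|+K^2|\nabla^2\Psi|\le CK^m$, where $m\in\{0,2\}$. Put $Y_t\doteq\Psi(w_t)+\alpha_t\nabla\Psi(w_t)^\top\nu_t$ and $\varepsilon_t\doteq\alpha_t^2+\alpha_t-\alpha_{t+1}$.*

1. *We have $Y_t=\Psi(w_t)+O(\alpha_tK_t^m)$ and*
$$Y_{t+1}=Y_t+\alpha_t\nabla\Psi(w_t)^\top\big(F(w_t)+M_{t+1}\big)+O(\varepsilon_tK_t^m).\tag{7}$$
2. *Suppose also that Assumption 3 holds, $\Psi\ge0$, $K^2\le C(1+\Psi)$ and $\nabla\Psi^\top F\le0$. Then, with probability 1, $\Psi(w_t)$ converges, $K_t$ is bounded, and $\sum_t\alpha_t|\nabla\Psi(w_t)^\top F(w_t)|<\infty$.*

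*Proof.* Insert (5) into the Taylor expansion of $\Psi(w_{t+1})$. The second-order term and the $\zeta_t$ term are $O(\alpha_t^2K_t^m)$. The only other remainder is
$$\big(\alpha_{t+1}\nabla\Psi(w_{t+1})-\alpha_t\nabla\Psi(w_t)\big)^\top\nu_{t+1}=O(\varepsilon_tK_t^m).$$
This proves part 1.

In part 2, $1+Y_t$ is within a factor of two of $1+\Psi(w_t)$ after a deterministic time. From then on,
$$\mathbb E[1+Y_{t+1}\mid\mathcal F_t]\le(1+C\varepsilon_t)(1+Y_t)-\alpha_t|\nabla\Psi(w_t)^\top F(w_t)|,$$
with $\sum_t\varepsilon_t<\infty$. By Robbins and Siegmund's (1971) theorem, a nonnegative process satisfying such an inequality converges almost surely, and the subtracted terms have a finite sum. Thus $K_t$ is bounded, and $Y_t-\Psi(w_t)\to0$. □

**Theorem 1.** *Let Assumption 1 hold, and let $\hat v_w=Xw$, where $X$ has linearly independent columns. For all $\lambda\in[0,1)$ and $\beta\in(0,1]$:*

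1. *The set $\mathcal W$ of solutions of $X^\top Dh(Xw)=0$ is nonempty, and its elements give the same values up to an additive constant.*
2. *Under Assumption 3, $w_t$ converges to a point of $\mathcal W$ with probability 1.*
3. *For every sufficiently small constant $\alpha$, $\limsup_t\mathbb E[\operatorname{dist}(w_t,\mathcal W)^2]\le C\alpha$.*

*Proof.* Let $N\doteq\{w:Xw\text{ is constant}\}$, and let $Q$ be the orthogonal projection onto $N^\perp$. By (4), $F(w)=X^\top DH(v_\infty-Xw)$, which lies in $N^\perp$. The matrix $X^\top DHX$ vanishes on $N$ and is positive definite on $N^\perp$. So $\mathcal W=w_*+N$ for a unique $w_*\in N^\perp$.

Take $\Psi(w)\doteq|Qw-w_*|^2=\operatorname{dist}(w,\mathcal W)^2$. Then $K^2$ is comparable to $1+\Psi$, and $\nabla\Psi^\top F\le-c\Psi$. By Lemma 2, $\Psi(w_t)$ converges and $\sum_t\alpha_t\Psi(w_t)<\infty$, so $Qw_t\to w_*$.

The increments of $(I-Q)w_t$ are $\alpha_t(I-Q)(M_{t+1}+\nu_t-\nu_{t+1}+\zeta_t)$, and $K_t$ is bounded. The martingale terms have summable conditional variances, the $\nu$ terms converge by summation by parts, and the $\zeta$ terms converge absolutely. This proves part 2.

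For small constant $\alpha$, Lemma 2 gives $Y_t\le2\Psi(w_t)+C\alpha$ and $\Psi(w_t)\le2Y_t+C\alpha$. Then (7) yields $\mathbb EY_{t+1}\le(1-c\alpha/4)\,\mathbb EY_t+C\alpha^2$, which proves part 3. □

In the tabular case, the learned values are therefore $v_\infty$ up to a constant. Although $H$ need not be symmetric, $v_\infty$ has a variational description on every chain. Define
$$\kappa\doteq\frac{\beta(1-\lambda)}{1-\lambda\mu}\in(0,1],\qquad \mathcal E_\kappa(v)\doteq(1-\kappa)\|e^+(v)\|^2+\kappa\,\mathbb E[U_0(v)^2].$$
This objective mixes the mean squared Bellman error with the mean squared TD error. Dai et al. (2018) use such a mixture by design in the discounted setting.

**Theorem 2.** *Under Assumption 1, $\mathcal E_\kappa$ has a unique centered minimizer $v_\kappa$, and:*

1. *The tabular limit is $v_\infty=v_\kappa-\frac{\lambda}{1-\lambda}e^+(v_\kappa)$. It equals $v_\pi$ if and only if $e^-(v_\pi)=0$.*
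2. *If the chain is reversible and $R_{t+1}=r(S_t)$, then*
$$v_\infty=\frac{(1-\lambda)I-\lambda\beta P}{1-\lambda+\beta}\,(I-\gamma P)^{-1}r,\qquad\text{where}\quad\frac1{1-\gamma}=\frac12\Big(\frac1\beta+\frac1{1-\lambda}\Big).\tag{8}$$
3. *If $\lambda\beta\le1-\lambda$, then $\langle v_\infty,v_\pi\rangle>0$ in every problem of part 2 with $r\neq0$. Otherwise, $v_\infty$ is a negative multiple of $v_\pi\ne0$ in some such problem with two states.*

*Proof.* We have $\mathcal E_\kappa(v)=\|e^+(v)\|^2+\kappa\,\mathbb E[\operatorname{Var}(U_0(v)\mid S_0)]$. This quadratic is unchanged by adding constants to $v$, and is strictly convex on centered functions. With respect to $\langle\cdot,\cdot\rangle$, the gradient of $\frac12\|e^+\|^2$ is $-(I-P^*)e^+$, and that of $\frac12\mathbb E[U_0^2]$ is $e^--e^+$. So $v_\kappa$ is characterized by
$$\kappa\,e^-(v_\kappa)=\big(I-(1-\kappa)P^*\big)e^+(v_\kappa).\tag{9}$$
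Put $y\doteq e^+(v_\kappa)/(1-\lambda)$ and $v\doteq v_\kappa-\lambda y$, which is centered. Using $\kappa=(1-\lambda)b=\beta a$ and $1-\lambda b=a$,
$$e^+(v)=(1-\lambda)y+\lambda(I-P)y=(I-\lambda P)y,$$
$$b\,e^-(v)=\big(I-(1-\kappa)P^*\big)y-\lambda b(I-P^*)y=a(I-\mu P^*)y.$$
By (2), $h(v)=ay-ay=0$, so $v=v_\infty$. Also $h(v_\pi)=-b(I-\mu P^*)^{-1}e^-(v_\pi)$. This proves part 1.

In part 2, $r^-=Pr$, and (9) becomes
$$(I-P)\big[(1+\kappa)I-(1-\kappa)P\big]v_\kappa=(I-P)r.$$
We may cancel $I-P$ on centered functions. This gives $v_\kappa=(1+\kappa)^{-1}(I-\gamma P)^{-1}r$ with $\gamma=(1-\kappa)/(1+\kappa)$, and $e^+(v_\kappa)=\kappa(I+P)v_\kappa$. By part 1, $v_\infty=(aI-\lambda bP)v_\kappa$. Substituting $1+\kappa=(1-\lambda+\beta)/(1-\lambda\mu)$ gives both formulas in (8).

For part 3, expand $r$ in orthogonal eigenfunctions of $P$, with eigenvalues $p\in(-1,1)$. On each nonzero component, the ratio of $v_\infty$ to $v_\pi$ is
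$$\frac{1-\lambda-\lambda\beta p}{1-\lambda+\beta}\cdot\frac{1-p}{1-\gamma p}.\tag{10}$$
This is positive for all $p$ exactly when $\lambda\beta\le1-\lambda$. Every $p$ is realized by a symmetric two-state chain with rewards $\pm1$. □

**Tracking introduces discounting:** For λ=0, (8) is a multiple of the centered discounted value function with $\gamma=(1-\beta)/(1+\beta)$, although the algorithm contains no discount factor. In general, the effective horizon $1/(1-\gamma)$ is the mean of the lengths of the two memories.

## 4 Matched Memories and Nonlinear Function Approximation

Let $G_0^\lambda(v)\doteq v(S_0)+\sum_{k\ge0}\lambda^kU_k(v)$ be the differential λ-return that bootstraps from $v$, and let
$$J(v)\doteq\tfrac12\,\mathbb E\big[(G_0^\lambda(v)-v(S_0))^2\big].$$
A semi-gradient method ignores the dependence of $G_0^\lambda$ on the weights. At β=1−λ, the fluctuations of the reward-rate estimate supply exactly the omitted part of the gradient.

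**Theorem 3.** *Fix any problem satisfying Assumption 1, and let Assumption 3 hold.*

1. *If $\beta=1-\lambda$, then $F(w)=-\nabla_wJ(\hat v_w)$ for every differentiable approximator.*
2. *Suppose that $\beta=1-\lambda$ or that the chain is reversible. Then, for every approximator satisfying Assumption 2, $K(w_t)$ is bounded and $F(w_t)\to0$ with probability 1. If $\beta=1-\lambda$, then $J(\hat v_{w_t})$ also converges.*
3. *In every other case, there is a smooth one-parameter approximator satisfying Assumption 2 for which $K(w_t)\to\infty$ with probability 1, from every initialization.*

*Proof.* (1) Here $\mu=\lambda$ and $a=b=1/(1+\lambda)$. Fix a direction $f$ and let $q_n\doteq\mathbb E[U_n(v)f(S_0)]$. By stationarity, the derivative of $J$ at $v$ in direction $f$ is
$$
\begin{aligned}
\sum_{j,k\ge0}\lambda^{j+k}\,\mathbb E\big[U_k(v)\big(f(S_{j+1})-f(S_j)\big)\big]
&=\sum_{n\in\mathbb Z}\frac{\lambda^{|n|}}{1-\lambda^2}(q_{n-1}-q_n)\\
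&=-\frac1{1+\lambda}\sum_{n\ge0}\lambda^n(q_n-q_{-1-n}).
\end{aligned}
$$
All sums converge absolutely, and the last expression is $-\langle f,h(v)\rangle$ by (2). The chain rule gives the claim.

(2) In both cases $H=H^*$. Set $\Psi(w)\doteq\frac12\langle\hat v_w-v_\infty,H(\hat v_w-v_\infty)\rangle$, so that $\nabla\Psi=-F$. If $\beta=1-\lambda$, then $\Psi(w)$ and $J(\hat v_w)$ differ by a constant.

By (3), $K^2\le C(1+\Psi)$. By Assumption 2, $|\nabla\Psi|\le CK$ and $|\nabla^2\Psi|\le C$. Lemma 2 shows that $\Psi(w_t)$ converges, $K_t$ is bounded, and $\sum_t\alpha_t|F(w_t)|^2<\infty$. In particular, $\liminf_t|F(w_t)|=0$.

Moreover, $|F(w_{t+1})-F(w_t)|\le C\alpha_t\sup_sK_s$. So, for any $\epsilon>0$, each sufficiently late passage of $|F(w_t)|$ from below $\epsilon$ to above $2\epsilon$ adds at least a fixed positive amount to that finite sum. There are only finitely many such passages, so $F(w_t)\to0$.

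(3) We first show that $H\ne H^*$. Work on centered functions, and let $Z\doteq(I-P)^{-1}$. Then $L_\lambda^{-1}=\lambda I+(1-\lambda)Z$. Since $a(1-\mu)=b(1-\lambda)$,
$$aL_\lambda-bL_\mu=L_\lambda L_\mu\big(aL_\mu^{-1}-bL_\lambda^{-1}\big)=\frac{\mu-\lambda}{1-\lambda\mu}L_\lambda L_\mu.$$
The left side has the same skew-adjoint part as $H$. Suppose that $H=H^*$. Since $\mu\ne\lambda$, the operator
$$(L_\lambda L_\mu)^{-1}=\lambda\mu I+k_1Z+k_2Z^2$$
is then self-adjoint, where $k_1=\lambda(1-\mu)+\mu(1-\lambda)\ge0$ and $k_2=(1-\lambda)(1-\mu)>0$.

Split $Z=Z_++Z_-$ into its self-adjoint and skew-adjoint parts. By (3) with λ=0, $Z_+$ is positive definite. Taking skew-adjoint parts above gives
$$k_1Z_-+k_2(Z_+Z_-+Z_-Z_+)=0.$$
In an orthonormal eigenbasis of $Z_+$, with eigenvalues $\sigma_i>0$, this reads $\big(k_1+k_2(\sigma_i+\sigma_j)\big)(Z_-)_{ij}=0$. So $Z_-=0$ and the chain is reversible, a contradiction.

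We now adapt the spiral of Tsitsiklis and Van Roy (1997). Since $H\neq H^*$, there are centered $f_1,f_2$, orthonormal for the symmetric part of $H$, and a number $\omega>0$, such that
$$\langle f_1,Hf_2\rangle=-\langle f_2,Hf_1\rangle=2\omega.$$
The curve $n(\phi)\doteq f_1\cos\phi+f_2\sin\phi$ satisfies $\langle n,Hn\rangle=1$ and $\langle n',Hn\rangle=-2\omega$. For $w\in\mathbb R$, define
$$\rho(w)\doteq\sqrt{1+\omega^2w^2},\qquad\phi(w)\doteq\int_0^w\frac{du}{\rho(u)},\qquad\hat v_w\doteq v_\infty+\rho(w)\,n(\phi(w)).$$
Then $|\rho'|\le\omega$, $\rho''=\omega^2/\rho^3$, and $K$ is comparable to $\rho$. The first two derivatives of $\hat v_w$ are $\rho'n+n'$ and $\rho''n+(\rho'n'-n)/\rho$, so Assumption 2 holds. By (4),
$$F(w)=-\rho\,\langle\rho'n+n',Hn\rangle=\rho\,(2\omega-\rho')\ge\omega\rho.$$

Apply (7) with $\Psi=\phi$ and $m=0$, which is allowed because $\phi'=1/\rho$ and $\phi''=-\rho'/\rho^2$. The drift at step $t$ is at least $\omega\alpha_t$. The martingale increments are $O(\alpha_t)$, so their sum converges almost surely. The remainders are summable. Hence $\phi(w_t)\to\infty$, and so $K(w_t)\to\infty$. □

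**Smooth neural networks:** For any twice continuously differentiable approximator, the conclusions of part 2 hold almost surely on the event that the weights stay bounded. To see this, multiply $\hat v$ by a smooth, compactly supported function of $w$ that equals one on the ball of radius $n+1$. The product satisfies Assumption 2 and produces the same iterates whenever $\sup_t|w_t|\le n$. Now take the union over $n$.

## 5 Worked Examples and the Cost of Tracking

Consider two states with rewards $\pm1$, where the chain stays in its current state with probability 0.9. Then $p=0.8$ and $v_\pi=\pm5$. Equation (10) gives the following ratios $v_\infty/v_\pi$.

| | λ=0 | λ=0.5 | λ=0.9 | λ=0.95 | λ=0.99 |
|---|---|---|---|---|---|
| β=0.005 | 0.96 | 0.95 | 0.88 | 0.81 | 0.39 |
| β=0.05 | 0.69 | 0.64 | 0.34 | 0.10 | −0.46 |

Longer traces increase the bias here. Fast mixing does not prevent this: for independent states ($p=0$), the ratio is $(1-\lambda)/(1-\lambda+\beta)$. The gradient setting can also be strongly biased. At β=1−λ, (8) reduces to $v_\infty=r/2$, so Theorem 3 guarantees stability but not accuracy.

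Next consider Naik and Sutton's 19-state random walk. Nonzero rewards occur only on entering the middle state, where $+1$ and $-1$ are equally likely, so $r^-=0$. As $\lambda\to1$ with β fixed, $a\to0$ and $b\to1$. Thus $h(0)\to0$ and $H\to L_\mu^*$, which is invertible on centered functions. Consequently $v_\infty\to0$: the limit approaches the zero initialization used in their experiments.

Could a different trace or reward-rate filter remove the bias? Let the trace be any absolutely summable, time-invariant linear filter of the features. Let the reward-rate estimate be any such filter of past rewards and changes in value. With the tabular values held at $v$, the stationary expected update is $D\tilde h(v)$, where
$$\tilde h(v)\doteq\sum_{j\in\mathbb Z}\mathbb E\big[c_jR_{j+1}+c'_j\big(v(S_{j+1})-v(S_j)\big)\,\big|\,S_0=\cdot\,\big]\tag{11}$$
for absolutely summable real sequences $c,c'$ that do not depend on the problem. Rewards are no longer assumed centered. This class includes both Differential and Average-Cost TD(λ) with a fixed reward-rate step size.

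**Theorem 4.** *Suppose that $c$ and $c'$ are not both zero, and that $\tilde h(v_\pi)=0$ in every problem satisfying Assumption 1. Then, in some such problem, the Jacobian of the expected update has an eigenvalue with positive real part.*

*Proof.* For large $N$, any complex $p$ with $|p|<1$ is a strictly positive convex combination of the $N$th roots of unity. So there is a positive circulant $P$, with uniform $d$, and a centered $f\neq0$ with $Pf=pf$ and $P^*f=\bar pf$. On $f$, the linear part of (11) has eigenvalue
$$\Lambda_{c'}(p)\doteq-(1-p)\sum_{j\ge0}c'_jp^j+(1-\bar p)\sum_{j\ge1}c'_{-j}\bar p^{\,j-1}.$$
We apply the hypothesis to three families of problems.

First, take $R_{t+1}=g(S_t)-g(S_{t+1})$, with $g$ the real or imaginary part of $f$. Then $v_\pi=g$, so $\Lambda_{c'-c}(p)=0$ throughout the disc. This equates a holomorphic function with an antiholomorphic one, so both are constant. Both tend to zero as $p\to1$. Hence $c'=c$.

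Second, take all rewards equal to one. Then $v_\pi=0$, so $\sum_jc_j=0$.

Third, take the symmetric two-state chain with eigenvalue $p\in(-1,1)$ and state rewards $r=\pm1$. Here $e^+(v_\pi)=0$ and $e^-(v_\pi)=(1+p)r$. So $\sum_{j\ge1}c_{-j}p^{j-1}=0$ for all such $p$, and $c_j=0$ for $j<0$.

It follows that $\Lambda_c(p)=-(1-p)\chi(p)$, where $\chi(p)\doteq\sum_{j\ge0}c_jp^j$ is continuous on the closed disc and $\chi(1)=0$. Suppose that $\operatorname{Re}\Lambda_c\le0$ throughout the open disc. Then $-\operatorname{Re}\Lambda_c$ is nonnegative and harmonic. Harnack's inequality gives
$$(1-x)\chi(x)\ge\frac{1-x}{1+x}\chi(0)\ge0\qquad(0\le x<1).$$
Dividing by $1-x$ and letting $x\to1$ shows that $\chi(0)=0$. A nonnegative harmonic function that vanishes at an interior point vanishes everywhere. So $\chi=0$ on $(-1,1)$, and $c=c'=0$, a contradiction. □

Within this class, any nonzero rule that is stable on all tabular problems must be biased on some of them. A reward-rate step size that decreases to zero avoids this conclusion because its memory grows without bound.

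## 6 Conclusions and Future Work

When its reward-rate estimate keeps tracking, Differential TD(λ) balances a forward average against a backward one. We proved convergence for all linear features, identified the tabular limit, and characterized the chains and parameters for which every approximator satisfying Assumption 2 is stable. The ratio $\beta/(1-\lambda)$ governs the outcome. It must be small for the values to be accurate in general, and it must equal one for nonlinear stability to be guaranteed on irreversible chains.

Our results are on-policy and asymptotic. The constant-step statement needs α to be small for the given β and problem, which corresponds to large η, and we have not made that threshold explicit. Theorem 4 concerns expected updates, and it leaves open how small the bias of a stable filter with a given memory can be. Finally, the sign reversal in Theorem 2 raises the question of how an actor behaves when its critic combines long traces with a quickly updated reward rate.
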